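# The Price of Geodesic Convexity in Polynomial-Time Network Inference, under the Planted Clique Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract**

Geodesic convexity makes several non-convex likelihoods easy to optimize, but the Graphical Lasso penalty lacks it. We ask how accurate a geodesically convex replacement can be. Take $n$ Gaussian samples whose $p\times p$ precision matrix is well conditioned and has $s$ edges, with $p$ and $s$ fixed powers of $n$. Assuming the planted clique conjecture, we show that the best operator-norm error of a data-independent, geodesically convex penalty with a polynomial-time solver is $\min(s,\sqrt p,\sqrt n)/\sqrt n$, up to an arbitrarily small power of $n$. Here a solver may abstain but may never return a wrong minimizer, and when $p>n$ its estimate must have at most $n/\log p$ non-isolated nodes. The Graphical Lasso, by comparison, has error $O(\sqrt{s\log p/n})$. The rate $s/\sqrt n$ is attained, up to logarithms, by an explicit penalty that with high probability returns the Graphical Lasso estimate plus a multiple of the identity.

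## 1 INTRODUCTION

A penalty for network inference has two jobs. It should exploit the sparsity of the graph, and it should leave an optimization problem that can be solved. For independent Gaussian samples, the Graphical Lasso ('*glasso*', Friedman et al., 2008) does both, because the likelihood and the penalty are convex.

With dependent samples, the likelihood may be convex only along the geodesics of the positive definite cone, or *g-convex*. The lasso penalty is convex along straight lines instead. Andrew et al. (2025) cite this mismatch as a reason for leaving sparsity out of their strong product model. They end by proposing that sparsity-inducing regularizers be brought into the g-convex framework.

In this paper, we find how far that proposal can be taken in its most basic case. A g-convex penalty can produce exactly the graph that *glasso* produces. However, under the planted clique conjecture, it cannot also have both the accuracy of *glasso* and a polynomial-time solver, in the sense of Section 4.1.

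The obstacle is that the logarithm of a sparse matrix can be dense. The geodesic from the empty graph to a star sets off in a direction that joins every pair of leaves. An estimator that is accurate on stars is therefore forced to react to faint correlations among their leaves, and these correlations can encode a planted clique.

## 2 BACKGROUND

Let $X$ be an $n\times p$ matrix with independent $\mathcal N(0,\Psi_*^{-1})$ rows, and let $S=X^TX/n$. A penalty $R$ defines an estimator by minimizing

$$\operatorname{tr}[S\Psi]-\log|\Psi|+R(\Psi)\tag{1}$$

over positive definite $\Psi$. *Glasso* takes $R(\Psi)=\lambda\|\Psi\|_{1,od}=\lambda\sum_{i\ne j}|\Psi_{ij}|$. The Kronecker product model also fits a row precision matrix $\Gamma$, by minimizing

$$\tfrac1n\operatorname{tr}[X^T\Gamma X\Psi]-\tfrac pn\log|\Gamma|-\log|\Psi|+R(\Gamma,\Psi).\tag{2}$$

Problem (1) is the case of (2) in which $R=+\infty$ unless $\Gamma=I$.

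The geodesic from $\Psi_0$ to $\Psi_1$ is $\Psi_0(\Psi_0^{-1}\Psi_1)^t$. For pairs of matrices, both coordinates follow geodesics. The unpenalized objectives (1) and (2) are g-convex (Wiesel, 2012). Franks et al. (2026) use this to obtain nearly optimal rates for the Kronecker product model without sparsity.

We work with these two likelihoods rather than the strong product likelihood. The argument of Andrew et al. (2025) for the g-convexity of the latter takes $-\log|\Sigma_1+\Sigma_2|$ to be g-convex. For scalars this is the concave function $-\log(e^x+e^y)$, so we do not rely on that argument.

Duembgen and Tyler (2016) showed that the lasso penalty is not g-convex. Large families of g-convex penalties are known, including those of Yi and Tyler (2020) and the sparsity regularizers of Cheng and Weber (2024). These act on eigenvalues and do not select edges.

Planted clique reductions give lower bounds for sparse PCA (Berthet & Rigollet, 2013; Brennan & Bresler, 2019) and sparse canonical correlation analysis (Gao et al., 2017). Those problems are hard for every method. Ours is easy for *glasso*, and becomes hard only when g-convexity is imposed. We use the usual hypothesis.

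**Planted clique conjecture.** Fix $\delta\in(0,\frac12)$. No randomized polynomial-time test distinguishes the random graph $G(N,\frac12)$ from the same graph with a clique on $\lceil N^{1/2-\delta}\rceil$ uniformly chosen vertices, with error probabilities summing to at most $1/3$ for all large $N$.

As is customary in these reductions, algorithms may use real arithmetic and draw Gaussian variables.

## 3 OUR CONTRIBUTIONS

We construct a g-convex penalty, the 'shifted lasso', that reproduces the off-diagonal entries of *glasso* (Section 4). We then prove, without any conjecture, that accurate g-convex estimators are also tests for certain dense perturbations (Sections 5.1 and 5.2). Under the planted clique conjecture this gives a matching lower bound (Section 5.4), and a polynomial loss even for graphs of bounded degree (Section 5.5). The upper bounds concern (1). The lower bounds hold for both (1) and (2).

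| Requirements on the penalty | Error | Source |
|---|---|---|
| Polynomial-time solver | at most $\sqrt{s/n}$ | *glasso* (Lemma 2) |
| g-convex | at most $\sqrt{s/n}$ | Theorem 1(ii) |
| Both | $s/\sqrt n$, and no better under the conjecture | Theorems 1(i) and 2 |

Table 1: Operator-norm error for well-conditioned graphs with $s\le\min(\sqrt p,\sqrt n)$ edges, where $p$ and $s$ are powers of $n$. Arbitrarily small powers of $n$ are ignored.

## 4 METHODOLOGY

Section 4.1 fixes notation and says what it means to solve a penalized problem. Section 4.2 defines the penalty, Section 4.3 proves that it is g-convex, and Section 4.4 finds its minimizer and its error.

### 4.1 Notation

We write $\|\cdot\|$ for the operator norm (the Euclidean norm for vectors), $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}[A^TB]$. Node $i$ is *active* in $\Psi$ if $\Psi_{ij}\neq0$ for some $j\ne i$. The submatrix of $X$ on the columns $T$ is $X_T$. The class $\mathcal E_s$ consists of the precision matrices with eigenvalues in $[\frac12,2]$ and at most $s$ edges. Throughout, $p\ge3$ and $s\ge1$.

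A penalty may take the value $+\infty$, though not everywhere. It may depend on $n$, $p$ and the class, but not on the data. We assume no smoothness, symmetry or separability.

**Definition.** A *solver* for $R$ is a randomized polynomial-time algorithm that, on every input, either abstains or returns a point within $1/n$ of an exact minimizer in operator norm. If $p>n$, that minimizer must have at most $n/\log p$ active nodes in $\Psi$.

The penalty has *tractable error* $\eta$ on a class if it has a solver that, for each $\Psi_*$ in the class, returns a matrix within $\eta$ of $\Psi_*$ with probability at least $0.9$. For (2), the rows are still drawn independently, and the returned row matrix must also be within $\eta$ of $I$.

A solver must not be wrong even on data from outside the model. This is the kind of guarantee that convexity is meant to supply.

We use one standard fact (Vershynin, 2012, Corollary 5.35). For $t\le n$, the singular values of an $n\times t$ standard Gaussian matrix lie

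$$\text{within }\sqrt t+u\text{ of }\sqrt n,\quad\text{with probability at least }1-2e^{-u^2/2}.\tag{3}$$

### 4.2 The Shifted Lasso

Choose $\lambda>0$, an integer $1\le k\le p$, and $\kappa\ge\lambda\sqrt k$. Set

$$\alpha=1-1/\log p,\qquad\tau=512\,\kappa\log p,\qquad\nu=300\,\tau,$$

and assume $\nu<\frac14$. Let $\mathcal Z$ be the set of symmetric matrices $Z$ with zero diagonal such that $|Z_{ij}|\le\lambda$, and $|x^TZy|\le\kappa$ for all $k$-sparse unit vectors $x,y$. Define

$$a_i(\Psi)=\Psi_{ii}(\Psi^{-1})_{ii}-1,\qquad\mathcal W=\Big\{w\in(0,1]^p:\sum_iw_i\le k\Big\},$$

$$\mathcal D=\Big\{\Psi:\tfrac14I\preceq\Psi\preceq4I,\ \sum_ia_i(\Psi)\le16k\Big\}.$$

The penalty is $+\infty$ outside $\mathcal D$, and on $\mathcal D$ it is

$$R(\Psi)=\max_{Z\in\mathcal Z}\langle Z,\Psi\rangle+\tau\inf_{w\in\mathcal W}\sum_i(w_i^{-\alpha}-1)\,a_i(\Psi)-\log|I-\nu\Psi^{-1}|.\tag{Shifted lasso}$$

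When $\kappa=k\lambda$, the condition on sparse vectors is automatic, and the first term is exactly $\lambda\|\Psi\|_{1,od}$. The other two terms repair its g-convexity. The second vanishes whenever at most $k$ nodes are active, and the third will only move the diagonal of the estimate.

The weights are adapted from the variational form of the $k$-support norm (Argyriou et al., 2012). An exponent within $1/\log p$ of one is the familiar device, from mirror descent, for making an $\ell_1$ geometry strongly convex.

### 4.3 Geodesic Convexity

Primes denote derivatives along a geodesic. Write $\Sigma=\Psi^{-1}$, $H=\Psi'$, $\bar H=\Sigma^{1/2}H\Sigma^{1/2}$ and $h=\|\bar H\|_F$. Then

$$\Psi''=H\Sigma H=\Psi^{1/2}\bar H^2\Psi^{1/2},\qquad\Sigma'=-\Sigma^{1/2}\bar H\Sigma^{1/2},\qquad\Sigma''=\Sigma^{1/2}\bar H^2\Sigma^{1/2}.$$

Let $M=\operatorname{diag}(H_{ii}/\Psi_{ii})$ and $B=H-M\Psi$, and put

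$$g_i=(B\Sigma B^T)_{ii}=\Psi_{ii}''-H_{ii}^2/\Psi_{ii}.$$

**Lemma 1.** *Each $a_i$ is nonnegative and g-convex, vanishes when node $i$ is inactive, and satisfies $(a_i')^2\le2a_ia_i''$. If $\frac14I\preceq\Psi\preceq4I$, then also*

$$\tfrac1{16}\sum_{j\ne i}\Psi_{ij}^2\le a_i\le15,\qquad a_i''\ge g_i/4,\qquad\sum_ia_i''\le64h^2.$$

*Proof.* Write the geodesic as $P\operatorname{diag}(e^{td_j})P^T$, and let $u=P^Te_i$ and $v=P^{-1}e_i$. Since $u^Tv=1$, Lagrange's identity gives $a_i=\|y\|^2$, where

$$y_{jl}=u_jv_le^{t(d_j-d_l)/2}-u_lv_je^{t(d_l-d_j)/2},\qquad j<l.$$

Each $y_{jl}''$ is a nonnegative multiple of $y_{jl}$. Hence $a_i''\ge2\|y'\|^2$, and $(a_i')^2\le4\|y\|^2\|y'\|^2\le2a_ia_i''$.

The Schur complement formula gives $a_i=\Sigma_{ii}\,\Psi_{i,-i}(\Psi_{-i,-i})^{-1}\Psi_{-i,i}$. This vanishes for inactive nodes and yields the lower bound on $a_i$. The upper bound holds because $\Psi_{ii},\Sigma_{ii}\le4$.

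The function $\log\Sigma_{ii}$ is a log-sum-exp in $t$, so it is convex. As $a_i+1=\exp(\log\Psi_{ii}+\log\Sigma_{ii})$,

$$a_i''\ge\Psi_{ii}\Sigma_{ii}(\log\Psi_{ii})''=\Sigma_{ii}g_i\ge g_i/4.$$

Finally, $\sum_ia_i''\le4\operatorname{tr}\Psi''+2\|\Psi'\|_F\|\Sigma'\|_F+4\operatorname{tr}\Sigma''\le(16+32+16)h^2$. □

**Proposition 1.** *The shifted lasso is g-convex.*

*Proof.* The functions $x^T\Psi x$, $x^T\Sigma x$ and $a_i$ are g-convex, so $\mathcal D$ is a g-convex set. Fix $Z\in\mathcal Z$. Let $\Psi$ follow a geodesic in $\mathcal D$ while $w$ follows a line segment in $\mathcal W$. It suffices to show that

$$f=\langle Z,\Psi\rangle+\tau\sum_iw_i^{-\alpha}a_i-\tau\sum_ia_i-\log|I-\nu\Sigma|$$

has $f''\ge0$. Indeed, maximizing over $Z$ preserves this joint convexity, and minimizing over $w$ then leaves a g-convex function. Put $J=\sum_iw_i^{-\alpha}g_i$, and note that $\sum_iw_i^\alpha\le p^{1-\alpha}k^\alpha\le3k$.

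*The first term.* We have $\Psi''=M\Psi M+(BM+MB^T)+B\Sigma B^T$ and $\|M\|_F\le16h$. By Lemma 1, the off-diagonal part of $\Psi$ has Frobenius norm at most $16\sqrt k$. Thus

$$|\langle Z,M\Psi M\rangle|\le16\lambda\sqrt k\,\|M\|_F^2\le4096\,\kappa h^2.$$

Row $i$ of $B$ has norm at most $2\sqrt{g_i}$, and $\sum_i\sqrt{g_i}\le\sqrt{3kJ}$ by Cauchy–Schwarz. Thus

$$|\langle Z,BM+MB^T\rangle|\le64\lambda h\sqrt{3kJ}\le56\,\kappa(h^2+J).$$

For the last piece, sort the entries of any vector $u$ by decreasing magnitude and cut them into blocks of size $k$. Each block after the first has Euclidean norm at most $k^{-1/2}$ times the $\ell_1$ norm of its predecessor. Therefore

$$|u^TZu|\le\kappa\big(\|u\|+\|u\|_1/\sqrt k\big)^2\le8\kappa\sum_iw_i^{-\alpha}u_i^2.$$

Summing over the columns of $B\Sigma^{1/2}$ gives $|\langle Z,B\Sigma B^T\rangle|\le8\kappa J$. In total, $\langle Z,\Psi\rangle''\ge-4152\,\kappa h^2-64\,\kappa J$.

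*The second term.* With $\xi=w_i'/w_i$,

$$(w_i^{-\alpha}a_i)''=w_i^{-\alpha}\big[a_i''-2\alpha a_i'\xi+\alpha(1+\alpha)a_i\xi^2\big].$$

Lemma 1 and the AM–GM inequality give $2\alpha|a_i'\xi|\le\frac{2\alpha}{1+\alpha}a_i''+\alpha(1+\alpha)a_i\xi^2$. So the bracket is at least $\frac{1-\alpha}{1+\alpha}a_i''\ge g_i/(8\log p)$. The second term of $f$ therefore contributes at least $64\,\kappa J$.

*The remaining terms.* The third contributes at least $-64\tau h^2$. With $Q=(I-\nu\Sigma)^{-1}\succeq I$, the fourth contributes

$$\nu\operatorname{tr}[Q\Sigma'']+\nu^2\operatorname{tr}[(Q\Sigma')^2]\ge\nu h^2/4=75\tau h^2.$$

Adding up, $f''\ge(11\tau-4152\kappa)h^2\ge0$. □

### 4.4 Derivation of the Estimate

Let $\hat\Psi$ be the *glasso* estimate, and let $\hat Z=\hat\Psi^{-1}-S$. Its optimality conditions say that $\hat Z$ has zero diagonal, $|\hat Z_{ij}|\le\lambda$, and $\langle\hat Z,\hat\Psi\rangle=\lambda\|\hat\Psi\|_{1,od}$.

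**Proposition 2.** *Suppose that $\hat\Psi$ has at most $k$ active nodes and eigenvalues in $[\frac14,3]$, and that $\hat Z\in\mathcal Z$. Then the unique minimizer of (1) with the shifted lasso is $\hat\Psi+\nu I$.*

When $\kappa=k\lambda$, the condition $\hat Z\in\mathcal Z$ always holds.

*Proof.* The second term of $R$ is nonnegative. So on $\mathcal D$, objective (1) is at least

$$\operatorname{tr}[(S+\hat Z)\Psi]-\log|\Psi-\nu I|,$$

whose unique minimizer is $\hat\Psi+\nu I$. This point lies in $\mathcal D$ by Lemma 1. The bound is attained there, because $\hat Z$ achieves the maximum over $\mathcal Z$ and the infimum over $\mathcal W$ is zero. For the latter, let $w_i\to1$ on the active nodes. □

The next lemma combines two known arguments: the screening rule of Mazumder and Hastie (2012) and the error analysis of Rothman et al. (2008).

**Lemma 2.** *Let $\Psi_*\in\mathcal E_s$ and $\lambda\sqrt s\le1/200$. Suppose that every entry of $S-\Psi_*^{-1}$ is at most $\lambda$ in magnitude. Then every active node of $\hat\Psi$ is active in $\Psi_*$, and $\|\hat\Psi-\Psi_*\|\le44\lambda\sqrt s$.*

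*Proof.* Let $T$ be the active set of $\Psi_*$. For $i\notin T$ and $j\ne i$, we have $|S_{ij}|\le\lambda$. The optimality conditions are therefore met by solving *glasso* on $T$ and putting $1/S_{ii}$ on the rest of the diagonal. Those diagonal entries have error at most $5\lambda$.

On $T\times T$, the matrix $\Psi_*$ has at most $4s$ nonzero entries. Perturb it by a symmetric matrix of Frobenius norm $r=44\lambda\sqrt s\le0.22$. The second-order remainder of $-\log|\cdot|$ is at least $r^2/10$. Off the support of $\Psi_*$, the penalty outweighs the linear term. On the support, the two together lose at most $4\lambda\sqrt s\,r=r^2/11$. The convex objective is thus larger on this sphere than at its centre, so its minimizer lies inside. □

**Theorem 1.** *There are absolute constants $c,C>0$ for which the following hold for (1) on $\mathcal E_s$.*

*(i) If $s\log^{3/2}p\le c\sqrt n$, a shifted lasso has tractable error $Cs\log^{3/2}p/\sqrt n$.*

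*(ii) If $\sqrt s\log^{3/2}p\le c\sqrt n$, the minimizer for another shifted lasso has error at most $C\sqrt s\log^{3/2}p/\sqrt n$ with probability at least $0.9$.*

*(iii) For all $n,p,s$, some g-convex penalty has tractable error $C\min(s,\sqrt p,\sqrt n)\log^{3/2}p/\sqrt n$.*

*In (i) and (ii), with probability at least $0.9$, the minimizer has exactly the off-diagonal entries of glasso.*

*Proof.* Take $k=\min(2s,p)$, and let $\lambda$ be a large constant times $\sqrt{\log p/n}$. By (3) and a union bound, for any given $t\le n/\log p$, all $t\times t$ principal submatrices of $S-\Psi_*^{-1}$ have norm $O(\sqrt{t\log p/n})$ with probability at least $0.99$. Work on these events for $t=2$ and $t=\min(2k,p)$. Then Lemma 2 applies. A small enough $c$ ensures $n\ge100$ and $\nu<\frac14$ below.

For (i), take $\kappa=k\lambda$. By Proposition 2, the error is at most $44\lambda\sqrt s+\nu$. It remains to give a solver.

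The solver abstains if more than $k$ nodes $i$ have $\max_{j\ne i}|S_{ij}|>\lambda$. Otherwise it finds, to accuracy $1/n$, the minimizer of the *glasso* objective over $\frac18I\preceq\Psi\preceq4I$. This is a strongly convex program. If the answer has eigenvalues in $[0.26,2.9]$, the solver adds $\nu I$ and returns it. If not, it abstains.

Whenever it answers, the constraints are slack, so the exact solution is $\hat\Psi$, and Proposition 2 shows that the answer is correct. Also $k\le n/\log p$. On the events above, the solver does answer.

For (ii), let $\kappa$ be a large constant times $\lambda\sqrt s$. Write $\hat Z=(\hat\Psi^{-1}-\Psi_*^{-1})+(\Psi_*^{-1}-S)$. The first part has norm $O(\lambda\sqrt s)$, and so does every principal submatrix of the second part of size at most $2k$. Hence $\hat Z\in\mathcal Z$, and Proposition 2 applies again.

For (iii), use the best of three penalties. The first is that of (i). The second is $R=0$, whose minimizer $S^{-1}$ has error $O(\sqrt{p/n})$ when $p\le cn$, by (3). The third is the constraint $\Psi=I$, whose error is at most $1$. □

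## 5 LOWER BOUNDS

The penalty in Theorem 1(ii) is the more accurate one, but recognizing its minimizer involves checking that $\hat Z\in\mathcal Z$, which is a sparse eigenvalue problem. We now show that a difficulty of this kind is unavoidable. We work with (2), which includes (1).

### 5.1 Comparing Two Minimizers

The idea is to build two datasets from the same noise. G-convexity gives an inequality between their minimizers in which the penalty does not appear. Because the noise is shared, every high-rank term in that inequality can be collected into one with a favourable sign.

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let $R$ be g-convex, let $X$ be any $n\times p$ matrix, and let $S=X^TX/n$. Let $F$ and $G=G^T$ be $p\times p$ matrices of norm at most $\frac1{10}$ and rank at most $\rho$.*

*Let $(\Gamma_0,\Psi_0)$ minimize (2) for the data $X(I+F)$, and let $(\Gamma_1,\Psi_1)$ minimize it for the data $X(I+G)^{-1/2}$. Suppose that the four 'errors'*

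$$\Gamma_0-I,\qquad\Gamma_1-I,\qquad\Psi_0-I,\qquad\Psi_1-I-G$$

*have norm at most $\eta\le\frac1{10}$. Let $T$ contain the active nodes of $\Psi_0$ and $\Psi_1$, with $F$ and $G$ vanishing outside $T\times T$. Then, with $L=\log(I+G)$ and $D=L-(I+F)L(I+F)^T$,*

$$\operatorname{tr}[SD]\le C_0\,\rho\,\eta\,\|X_T\|^2/n.$$

*Proof.* Let $x$ be the rows-first vectorization of $X$, so that $x^T(A\otimes B)x=\operatorname{tr}[X^TAXB^T]$. Put

$$\Omega_j=\Gamma_j\otimes\Psi_j,\qquad P_0=I\otimes(I+F),\qquad P_1=I\otimes(I+G)^{-1/2},$$

$$\Lambda=\log(\Gamma_0^{-1}\Gamma_1)\otimes I+I\otimes\log(\Psi_0^{-1}\Psi_1).$$

Along the geodesic between the two minimizers, the objective for dataset $j$ is $q_j(t)+\phi(t)$. Here $q_j(t)=\frac1nx^TP_j\Omega_0e^{t\Lambda}P_j^Tx$, while $\phi$ is convex, finite on $[0,1]$, and the same for both datasets. Minimality and convexity give

$$q_0(t)-q_0(0)\ge t\,(\phi(0)-\phi(1)),\qquad q_1(1-t)-q_1(1)\ge t\,(\phi(1)-\phi(0)).$$

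Add these, divide by $t$, and let $t\downarrow0$. We obtain $q_1'(1)\le q_0'(0)$, that is,

$$x^T\Phi x\le0,\qquad\Phi=P_1\Omega_1\Lambda P_1^T-P_0\Omega_0\Lambda P_0^T.\tag{4}$$

Expand $\Phi=\sum_\omega c_\omega\,\omega$ as a noncommutative power series. The words $\omega$ have seven possible letters: the four errors and the three 'signals' $F,F^T,G$, each acting on its own Kronecker factor. The coefficients do not depend on $n$ or $p$, and the constant term is zero.

Moreover, $\sum_\omega|c_\omega|10^{-|\omega|}<\infty$. To see this, replace every letter by $\frac1{10}$ and every coefficient by its absolute value. The series for $\Psi_0^{-1}\Psi_1-I$ and $\Gamma_0^{-1}\Gamma_1-I$ then sum to at most $1.2/0.9-1=\frac13$. So both logarithmic series converge absolutely, as does the series for $(I+G)^{-1/2}$.

We split the words into three groups.

*Words with no signal.* Their sum is the value of $\Phi$ when the signals are set to zero and the errors are held fixed. With $\tilde\Omega=\Gamma_1\otimes(\Psi_1-G)$ and $E=\Omega_0^{-1/2}\tilde\Omega\,\Omega_0^{-1/2}$, this is

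$$(\tilde\Omega-\Omega_0)\log(\Omega_0^{-1}\tilde\Omega)=\Omega_0^{1/2}(E-I)(\log E)\,\Omega_0^{1/2}\succeq0.$$

*Words with no error.* Setting the errors to zero shows that their sum is $I\otimes D$. They contribute $n\operatorname{tr}[SD]$ to $x^T\Phi x$.

*Words with both.* Such a word equals $A\otimes B$, where $\operatorname{rank}B\le\rho$ and $\|A\|\|B\|\le\eta\,10^{1-|\omega|}$. All column letters are block diagonal with respect to $T$ and its complement, and the signals vanish on the complement. So $B$ vanishes outside $T\times T$, and

$$|x^T(A\otimes B)x|\le\|X_T\|^2\rho\,\eta\,10^{1-|\omega|}.$$

Substituting into (4) proves the lemma, with $C_0=10\sum_\omega|c_\omega|10^{-|\omega|}$. □

### 5.2 Estimators as Tests

Given a solver and a number $\eta$, consider the test that *accepts* a dataset when the solver returns row and column matrices within $\eta$ of the identity. From now on, $X$ denotes an $n\times p$ standard Gaussian matrix.

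**Proposition 3.** *Let $F$ and $G=G^T$ have norm at most $\frac1{10}$ and rank at most $\rho\ge1$. If $p>n$, suppose that they are supported on a common set of at most $n/\log p$ nodes. Let a g-convex penalty have tractable error $\eta\in[\frac1n,\frac1{20}]$ on a class containing $I$ and $I+G$. If*

$$-\langle F,\log(I+G)\rangle\ge26C_0\,\rho\,\eta+\|F\|_F^2+\|F\|_F/\sqrt n,\tag{5}$$

*then the test accepts $X$ with probability at least $0.9$, and accepts $X(I+F)$ with probability at most $0.14$ for all large $n$.*

The test does not need to know $F$ or $G$. The sparse matrix $I+G$ appears only in the analysis.

*Proof.* The first claim is the definition of tractable error. For the second, take $L$ and $D$ as in Lemma 3. As $\|L\|\le\frac19$, we have $\|D\|_F\le\|F\|_F/4$, and (5) gives

$$\operatorname{tr}D=-2\langle F,L\rangle-\operatorname{tr}[FLF^T]\ge52C_0\rho\eta+2\|F\|_F/\sqrt n.$$

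The variable $\operatorname{tr}[SD]$ has mean $\operatorname{tr}D$ and variance $2\|D\|_F^2/n$. By Chebyshev's inequality, it is at least $52C_0\rho\eta$ with probability at least $31/32$.

If $p\le n$, let $T$ be all the columns. Then $\|X_T\|\le5\sqrt n$ with probability $1-o(1)$, by (3). If $p>n$, the same bound holds simultaneously for all $|T|\le3n/\log p$. This follows from (3) with $u=3\sqrt n$ and a union bound over at most $e^{3n}$ sets of maximal size.

With probability at least $0.9$, the solver also succeeds on $X(I+G)^{-1/2}$, whose rows have precision $I+G$.

Suppose that these three events hold and that the test accepts $X(I+F)$. The corresponding exact minimizers have errors at most $2\eta$. Lemma 3 then gives $\operatorname{tr}[SD]\le50C_0\rho\eta$, a contradiction. So the acceptance probability is at most $\frac1{32}+0.1+o(1)$. □

### 5.3 From Cliques to Data

Let $p=\lceil n^\beta\rceil$ for a fixed rational $\beta>0$. Given a graph on $N$ vertices, put $m=\lfloor N/2\rfloor$ and choose $n$ with $\lfloor\min(n,p)/4\rfloor=m$. This is possible for all large $N$, and $n$ is polynomial in $N$.

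We use only the $m\times m$ adjacency block between the first $m$ vertices and the next $m$. A planted clique of size $K\to\infty$ meets the two sides in sets $\mathcal A,\mathcal B\subseteq\{1,\dots,m\}$. With probability $1-o(1)$, both have size at least $K/3$. When there is no planted clique, we take both to be empty.

**Lemma 4.** *Let $\mu=1/(8\sqrt{\log n})$. Given the graph and any signs $Q\in\{\pm1\}^{m\times m}$, one can generate in polynomial time a matrix whose law, conditional on $\mathcal A$ and $\mathcal B$, is within $o(1)$ in total variation of that of $X(I+F)$. The only nonzero entries of $F$ are*

$$F_{i,m+j}=\frac{\mu\,Q_{ij}}{3\sqrt n},\qquad i\in\mathcal A,\ j\in\mathcal B.$$

The first step below is due to Ma and Wu (2015). Restoring isotropy by adding complementary noise is also a known device (Brennan & Bresler, 2020).

*Proof.* Let $\varphi_\mu$ be the $\mathcal N(\mu,1)$ density. On the interval $|z|\le4\sqrt{\log n}$ we have $\varphi_\mu\le e^{1/2}\varphi_0$. Replace each edge by a draw from the density proportional to $\varphi_\mu$ on this interval. Replace each non-edge by a draw from the density proportional to $2\varphi_0-\varphi_\mu$ on it. Both can be drawn by rejection sampling.

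Up to total variation $O(n^{-4})$ per entry, a clique edge becomes $\mathcal N(\mu,1)$ and a fair coin becomes $\mathcal N(0,1)$. Multiply entrywise by $Q$. Up to total variation $o(1)$, the result is $Y=\bar Y+W$, where $W$ is standard Gaussian and $\bar Y_{ij}=\mu Q_{ij}\mathbf 1\{i\in\mathcal A,\,j\in\mathcal B\}$.

Draw independent $n\times m$ standard Gaussian matrices $U$ and $V$, and put $P=U/(3\sqrt n)$. By (3), $\|P\|\le1$ with probability $1-o(1)$. In that case, output

$$\big[\,U,\ \ PY+(I-PP^T)^{1/2}V\,\big],$$

followed by $p-2m$ fresh Gaussian columns. Otherwise output anything. Given $U$, the matrix $PW+(I-PP^T)^{1/2}V$ is standard Gaussian. The second block is therefore $U\bar Y/(3\sqrt n)$ plus independent standard noise, as required. □

Suppose that, with probability $1-o(1)$, this $F$ admits a $G$ satisfying the hypotheses of Proposition 3. Composing Lemma 4 with the test then detects the clique with total error at most $0.24+o(1)$. To contradict the conjecture, it is thus enough to find such a $G$.

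### 5.4 Graphs with $s$ Edges

**Theorem 2.** *Assume the planted clique conjecture. Fix rationals $\beta,\sigma,\varepsilon>0$, and let $p=\lceil n^\beta\rceil$ and $s=\lceil n^\sigma\rceil$. For neither (1) nor (2) is there a sequence of g-convex penalties that, for all large $n$, has tractable error*

$$\eta=n^{-\varepsilon}\,\frac{\min(s,\sqrt p,\sqrt n)}{\sqrt n}$$

*on $\mathcal E_s$. This holds even for the subclass consisting of the identity and stars.*

Together with Theorem 1(iii), this determines the exponent for (1) at every such $\beta$ and $\sigma$. For example, take $p=n$ and $s=\lceil\sqrt n\rceil$. *Glasso* has error $O(n^{-1/4}\sqrt{\log n})$, but no g-convex penalty has tractable error $n^{-\varepsilon}$ for any $\varepsilon>0$.

*Proof.* Decreasing $\varepsilon$ strengthens the claim, so assume $\varepsilon<\min(\sigma,\beta/2,1/2)$. Then $\eta\in[\frac1n,\frac1{20}]$ for large $n$. Since $N\asymp\min(n,p)$, we can choose $\delta\in(0,\frac12)$ so that the clique size satisfies

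$$K=\lceil N^{1/2-\delta}\rceil\asymp n^{-\varepsilon/2}\min(s,\sqrt p,\sqrt n).$$

Apply Lemma 4 with all signs equal to $+1$. Then $F$ has rank one. With probability $1-o(1)$, its norm is

$$\theta=\frac{\mu\sqrt{|\mathcal A||\mathcal B|}}{3\sqrt n}\asymp\frac K{\sqrt{n\log n}}.$$

Thus $\theta\to0$ and $\theta/\eta\to\infty$.

Let $u$ be the unit vector with entries $(2|\mathcal A|)^{-1/2}$ on $\mathcal A$ and $(2|\mathcal B|)^{-1/2}$ on $m+\mathcal B$. Let $e$ be the last coordinate vector, and put $G=(eu^T+ue^T)/10$. Then $G$ has rank two, and $I+G$ is a star with at most $K\le s$ edges. Both $F$ and $G$ are supported on its at most $K+1\le n/\log p$ nodes. Diagonalizing on the span of $e$ and $u$ gives

$$\log(I+G)=\tfrac12\log(0.99)\,(ee^T+uu^T)+\operatorname{artanh}(0.1)\,(eu^T+ue^T).$$

The last row and column of $F$ vanish, and $u^TFu=\theta/2$. Hence

$$-\langle F,\log(I+G)\rangle\ge\theta/400.$$

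The right side of (5), with $\rho=2$, is $o(\theta)$. So (5) holds for large $n$, contradicting the conjecture. □

### 5.5 Graphs of Bounded Degree

One might suspect that hubs are to blame. When degrees and eigenvalues are bounded, linear programming achieves operator-norm error $O(\sqrt{\log p/n})$ (Cai et al., 2011). Tractable g-convex penalties fall polynomially short of this too.

**Theorem 3.** *Assume the planted clique conjecture. Fix rationals $\beta\in(0,1]$ and $\varepsilon>0$, and let $p=\lceil n^\beta\rceil$. There is a constant $\Delta$ such that, for neither (1) nor (2), does a sequence of g-convex penalties have, for all large $n$, tractable error*

$$\eta=n^{-\varepsilon}p^{1/4}/\sqrt n$$

*on the precision matrices with eigenvalues in $[\frac12,2]$ and degrees at most $\Delta$.*

In place of the star, we use the butterfly network of the fast Hadamard transform.

*Proof.* We may assume $\varepsilon<\beta/4$, so that $\eta\in[\frac1n,\frac1{20}]$ for large $n$. Choose $\delta$ so that $K\asymp n^{-\varepsilon}\sqrt p$. Fix a power of two $b\ge40^{4/\varepsilon}$ and an orthogonal $b\times b$ matrix $H$ with entries $\pm b^{-1/2}$. Put $\Delta=2b$. Let $d=b^\ell$ be the least power of $b$ with $d\ge K$, and define

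$$O_t=I_{b^{t-1}}\otimes H\otimes I_{b^{\ell-t}},\qquad t=1,\dots,\ell.$$

Let $G$ be the symmetric matrix on layers $0,\dots,\ell$, each of $d$ nodes, whose $(t-1,t)$ block is $-O_t/20$ and whose other blocks on or above the diagonal are zero. Its degrees are at most $\Delta$.

Let $A$ be the adjacency matrix of the path on $\{0,\dots,\ell\}$, and let $O=\operatorname{diag}(I,\,O_1,\,O_1O_2,\,\dots,\,O_1\cdots O_\ell)$. Then $G=-\frac1{20}O^T(A\otimes I)O$. It follows that $\|G\|\le\frac1{10}$, and that the $(0,\ell)$ block of $\log(I+G)$ is $-rH^{\otimes\ell}$, where for large $n$

$$r=\sum_{t\ge1}\frac{(A^t)_{0\ell}}{t\,20^t}\ge\frac{20^{-\ell}}{\ell}\ge40^{-\ell}\ge d^{-\varepsilon/4}\ge n^{-\varepsilon/4}.$$

Give the vertices on the two sides of the graph independent uniform labels $\pi(i),\pi'(j)\in\{1,\dots,d\}$. Apply Lemma 4 with $Q_{ij}$ equal to the sign of $(H^{\otimes\ell})_{\pi(i)\pi'(j)}$. The chance that some label occurs more than $\log n$ times in the clique is at most $d/\lceil\log n\rceil!=o(1)$. So, with probability $1-o(1)$, there are $\mathcal A'\subseteq\mathcal A$ and $\mathcal B'\subseteq\mathcal B$, each with distinct labels and size at least $K/(3\log n)$.

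Now embed $G$ among the $p$ columns. For $i\in\mathcal A'$, put node $\pi(i)$ of layer $0$ at column $i$. For $j\in\mathcal B'$, put node $\pi'(j)$ of layer $\ell$ at column $m+j$. Put the remaining $O(K\log n)$ nodes among the last $p-2m$ columns. The signs line up, and

$$-\langle F,\log(I+G)\rangle=|\mathcal A'||\mathcal B'|\,\frac{\mu\,r}{3\sqrt{nd}}\ge\frac{c\,K^{3/2}\,n^{-1/2-\varepsilon/4}}{\log^{5/2}n},$$

where $c>0$ depends only on $b$.

Both $F$ and $G$ have rank at most $\rho=(\ell+1)d=O(K\log n)$, and $\|F\|_F\le K/\sqrt n\to0$. The right side of (5) is therefore

$$O\big(K^{3/2}n^{-1/2-\varepsilon/2}\log n+K^{3/2}n^{-3/4}\big),$$

which is of smaller order. So (5) holds for large $n$, contradicting the conjecture. □

## 6 CONCLUSION

Sparsity-inducing regularizers do fit into the g-convex framework, and for independent rows they can select the same graph as *glasso*. Under the planted clique conjecture, requiring a polynomial-time solver as well raises the error from $\sqrt{s/n}$ to $s/\sqrt n$ in the range of Table 1.

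The lower bounds concern the minimizer itself. They do not rule out data-dependent penalties or post-processing. Indeed, subtracting $\nu I$ from our estimate recovers *glasso*. A practical g-convex method should therefore expect to need such a correction step. We have not tried to optimize our constants, which are far too large for direct use.

Three questions remain. We do not know whether the restriction on active nodes for $p>n$ can be removed, or whether the exponent in Theorem 3 is sharp. Finally, adding the shifted lasso to (2) keeps the problem g-convex, but we have not bounded the resulting error when the row graph is unknown.
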